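# Sensitivity Analysis of Traffic Equilibria Aggregated over a Continuum of Routes, with Application to the Recovery of Origin-Destination Demands

Claude

*Autonomous unpublished manuscript*

On a finite network, the derivative of the equilibrium link flow is governed by a critical cone and does not depend on the underlying route flows. We show that the opposite holds when routes and origin-destination (OD) pairs form a continuum. The setting is Wardrop equilibrium on a flat two-dimensional torus, with a smooth inelastic OD density and smooth, positive, nondecreasing costs. An equilibrium is called regular if it is smooth and each OD pair in the support of the demand has a unique, nondegenerate shortest route. We prove that a regular equilibrium persists and varies smoothly under smooth perturbations of costs and demands, without strict monotonicity. In the linearized problem, the critical cone is replaced by an explicit pseudodifferential operator of order one. Finally, for a given cost function, a regular equilibrium and its first derivative with respect to tolls determine the OD density up to the direction of travel, with a stability estimate.

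## Introduction

We study how the solution of the variational inequality

$$-t(\rho,\cdot,v)\in N_{C(\rho)}(v),\qquad v\in L^2(\mathbb T),\tag{1}$$

depends on the parameter $\rho\in\Re^d$. Here $\mathbb T$ is a flat square torus of dimension two, $v$ is the traffic intensity, $t(\rho,x,v)$ is the travel cost per unit length at $x$, and $N$ denotes the normal cone in $L^2(\mathbb T)$. The torus serves to exclude boundary effects, and the demand may be confined to a small planar part of it.

The set $C(\rho)$ arises by aggregation. Let $f(\rho,x,y)$ be the density of trips from $x$ to $y$. The *disaggregated* set $D(\rho)$ consists of the nonnegative measures $h$ on Lipschitz routes whose endpoints have distribution $f\,dx\,dy$. The intensity $Ah$ of such a route flow is defined by

$$\int\varphi\,d(Ah)=\int\Big(\int_\gamma\varphi\,|dx|\Big)dh(\gamma)\qquad\text{for continuous }\varphi\ge0.$$

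The *aggregated* set $C(\rho)$ is the closure of $A(D(\rho))\cap L^2$ in $L^2$. This is the continuum model of Carlier et al. (2008) with a prescribed OD distribution; see also Santambrogio (2010, §1.3).

For finite networks, Patriksson and Rockafellar (2003) proved that directional derivatives of the link flow solve a linearized equilibrium problem over a critical cone, and that every consistent route flow gives the same cone. They asked whether the common travel time functions meet their positive definiteness hypothesis, and they proposed OD estimation as an application. Their theory rests on polyhedrality, which (1) lacks. We obtain three results at *regular* equilibria of (1), as defined in §1.

1. The equilibrium is locally a $C^\infty$ function of $(\rho,x)$. The slope of the cost may vanish on any set, so the quartic Bureau of Public Roads (BPR) function is covered (Theorem 6).
2. Aggregation produces a curvature operator of order one, whose principal part for isotropic traffic is a multiple of $\sqrt{-\Delta}$ (Theorems 3 and 4).
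3. Given the cost function, the intensity and its toll derivative determine $f(x,y)+f(y,x)$, and hence the whole disaggregated solution up to the direction of travel (Theorem 9).

Section 1 gives the assumptions and the tools we cite. In §2 we compute the curvature operator, and in §3 we solve the linearized problem. Section 4 contains the main theorems, a comparison with earlier work, and an example. The limits of the analysis are discussed in §5.

## 1. Parameterization and Regular Equilibria

Smooth means $C^\infty$. The following assumptions are in force for all $\rho$ near a reference value $\rho^*$.

**(A1)** The function $t$ is smooth in $(\rho,x,v)$, and $t>0$ and $\partial_vt\ge0$ for $v\ge0$.

**(A2)** The function $f\ge0$ is smooth in $(\rho,x,y)$, and $f(\rho,\cdot,\cdot)$ vanishes outside a fixed compact symmetric set $\Sigma\subseteq\mathbb T\times\mathbb T$.

For a smooth cost field $\xi>0$, route costs are lengths in the Riemannian metric $\xi^2|dx|^2$. We denote its distance by $\operatorname{dist}_\xi$, its area element by $d\mu=\xi^2dx$, and its Gauss curvature by $\kappa$. Let $\gamma=\gamma_{z,\theta}$ be the unit-speed geodesic leaving $z$ in the direction $\theta\in S^1$, and let $n$ be its positively oriented unit normal. Along $\gamma$, define $j$ by

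$$\partial_{s'}^2j(s,s')+\kappa(\gamma(s'))\,j(s,s')=0,\qquad j(s,s)=0,\qquad\partial_{s'}j(s,s)=1.$$

This function is antisymmetric, so it also solves the Jacobi equation in $s$.

Let $U_\xi$ be the complement of the cut locus. It consists of the pairs $(x,y)$ joined by exactly one shortest route, along which they are not conjugate. It contains the diagonal, and it contains any two points lying on the route of one of its pairs. Off the diagonal in $U_\xi$, the polar coordinates $y=\gamma_{x,\theta}(r)$ are valid, with $d\mu(y)=j(0,r)\,dr\,d\theta$ and $j(0,r)>0$.

Membership in $U_\xi$ is stable. Suppose that $(\xi_i,x_i,y_i)\to(\xi,x,y)$ with $(x,y)\in U_\xi$, the cost fields converging in $C^3$. Shortest routes from $x_i$ to $y_i$ then converge to the route from $x$ to $y$, and the exponential maps converge in $C^1$. By the inverse function theorem, for large $i$ exactly one geodesic from $x_i$ to $y_i$ is close to that route. It is nonconjugate and is the unique shortest route. In particular,

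$$\mathcal O=\{\xi\in C^\infty(\mathbb T)\mid\xi>0,\ \Sigma\subseteq U_\xi\}$$

is open. A solution $v$ of (1) is **regular** if it is smooth and $t(\rho,\cdot,v)\in\mathcal O$. Examples follow Lemma 2.

We write $|\cdot|_l$ for the $C^l$ norm, $\|\cdot\|_l$ for the Sobolev $H^l$ norm, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mathbb T)$. The letter $c$ denotes constants. Consider maps between spaces of smooth functions on compact manifolds, possibly with a factor $\Re^d$. A continuous map $\mathcal P$ is *tame* if, locally and for some $l_0$,

$$|\mathcal P(u)|_l\le c_l(1+|u|_{l+l_0})\qquad\text{for all }l.$$

It is *smooth tame* if, in addition, its derivatives of all orders exist and are tame. The next statement combines Theorems II.3.1.1 and III.1.1.1 of Hamilton (1982).

**Theorem 1 (Nash–Moser).** *Let $\mathcal P$ be smooth tame on an open set. Suppose that $D\mathcal P(u)$ is bijective for each $u$ in that set, and that $(u,\varphi)\mapsto D\mathcal P(u)^{-1}\varphi$ is continuous and tame. Then $\mathcal P$ is locally invertible, with a smooth tame inverse.*

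Products, differentiation, integration over a compact factor, composition, and inversion of diffeomorphisms are smooth tame (Hamilton 1982, §II.2). So is the passage from a vector field to its flow over a bounded time. There the estimate follows from the differentiated equation by Gronwall's inequality and interpolation, and derivatives with respect to the field are given by variation of constants.

We also use the standard calculus of pseudodifferential operators with symbols in $S^a_{1,0}$ (Taylor 1981). An operator of order $a$ maps $H^l$ to $H^{l-a}$, and its commutator with a smooth function has order $a-1$. The bounds depend on finitely many seminorms. Operators of negative order have integrable kernels, and elliptic operators satisfy local $L^p$ regularity for $1<p<\infty$.

## 2. Aggregation over a Continuum of Routes

Fix $\rho$ and $\xi\in\mathcal O$, and put

$$F(x,y)=\frac{f(x,y)+f(y,x)}{\xi(x)^2\xi(y)^2},\qquad\Pi(\xi)=\iint f\operatorname{dist}_\xi\,dx\,dy.$$

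For $s\le s'$, let $F_\gamma(s,s')=F(\gamma(s),\gamma(s'))$ if $\gamma|_{[s,s']}$ is a shortest route, and let $F_\gamma(s,s')=0$ otherwise.

Let $H$ be a bounded measurable function of a route and a marked point on it, and let $\gamma_{xy}$ be the shortest route from $x$ to $y$. Then, with $\gamma=\gamma_{z,\theta}$,

$$\begin{aligned}&\iint F(x,y)\int_0^{\operatorname{dist}_\xi(x,y)}H(\gamma_{xy},\sigma)\,d\sigma\,d\mu(x)\,d\mu(y)\\&\qquad=\int_{\mathbb T}\int_{S^1}\iint_{s<0<s'}F_\gamma(s,s')\,j(s,s')\,H(\gamma|_{[s,s']},0)\,ds\,ds'\,d\theta\,d\mu(z).\end{aligned}\tag{2}$$

To see this, use polar coordinates about $x$, and then move the base point to the marked point. The geodesic flow preserves the Liouville measure $d\theta\,d\mu$.

**Lemma 2 (All-or-Nothing Assignment).** *For $\xi\in\mathcal O$, the unique minimizer of $\langle\xi,\cdot\rangle$ over $C(\rho)$ is*

$$V(\rho,\xi)(z)=\frac{\xi(z)}2\int_{S^1}\iint_{s<0<s'}F_\gamma(s,s')\,j(s,s')\,ds\,ds'\,d\theta\ \ge0.\tag{3}$$

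*The map $V$ is smooth tame, and $D\Pi(\xi)\eta=\langle V,\eta\rangle$. The regular equilibria are precisely the functions $V(\rho,\xi)$ with $\xi\in\mathcal O$ and*

$$\xi=t(\rho,\cdot,V(\rho,\xi)).\tag{4}$$

*A regular equilibrium is the only solution of (1).*

**Proof.** Among the geodesic segments of bounded length with endpoints in $\Sigma$, the shortest routes form a closed set. By the stability noted in §1, this set is also relatively open. Choose a smooth cutoff $\chi(z,\theta,s,s')$ equal to one near these segments and to zero near the others. The same stability shows that

$$F_\gamma(s,s')=\chi(z,\theta,s,s')\,F(\gamma(s),\gamma(s'))$$

for all nearby cost fields, with one fixed $\chi$. Thus (3) is composed of the smooth tame operations listed in §1.

By (2), $V$ is the intensity of the flow that sends every trip along its shortest route. Hence $V\in C(\rho)$ and $\langle\xi,V\rangle=\Pi(\xi)$. The first variation of length gives $D\Pi(\xi)\eta=\langle V,\eta\rangle$.

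Every $w\in C(\rho)$ satisfies $\langle\tilde\xi,w\rangle\ge\Pi(\tilde\xi)$ for all smooth $\tilde\xi>0$, so $V$ is a minimizer. If $w$ is any minimizer, then $\langle\cdot,w\rangle-\Pi$ attains its minimum at $\xi$, and differentiation gives $w=V$. The characterization (4) follows.

Finally, let $v$ be regular, with cost field $\xi$, and let $w$ solve (1). Adding the two variational inequalities gives $\langle t(w)-t(v),w-v\rangle\le0$. By (A1), $t(w)=t(v)=\xi$ almost everywhere. So $w$ minimizes $\langle\xi,\cdot\rangle$, and $w=v$. □

Equation (4) supplies three families of regular equilibria from which to perturb.

- *Light traffic.* If the free-flow cost $t(\cdot,0)$ lies in $\mathcal O$ and $f=\rho^2f_0$, then $v=0$ is regular at $\rho^*=0$.
- *Homogeneous traffic.* Suppose that $t$ is independent of $x$, that $f$ depends only on $y-x$, and that all pairs in $\Sigma$ are less than half a period apart. Then the equilibrium is constant and regular, at every level of demand.
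- *Calibrated models.* Let $\xi\in\mathcal O$, and let the demand and a smooth capacity $v_0>0$ be arbitrary. Then $V(\rho,\xi)$ is a regular equilibrium for the BPR cost $t_0(x)[1+0.15(v/v_0(x))^4]$ with $t_0=\xi/[1+0.15(V/v_0)^4]$.

We call $Q=-D_\xi V(\rho,\xi)$ the **curvature operator**. It is the negative Hessian of the concave function $\Pi$, so it is symmetric and positive semidefinite. To express it through the routes, define for $r\ge0$

$$B(z,\theta,r)=\int_{s<0}\int_{s'>r}F_\gamma(s,s')\,j(s,0)\,j(r,s')\,ds'\,ds.\tag{5}$$

Through polar coordinates, we also regard $B$ and $j=j(0,r)$ as functions of the pair $(z,z')=(z,\gamma(r))$. Both are symmetric. The function $B$ vanishes unless $z$ and $z'$ lie on a common route of a pair in $\Sigma$, so its support is compact in $U_\xi$. We extend $B/j$ by zero outside $U_\xi$.

**Theorem 3 (Curvature Decomposition).** *For $\xi\in\mathcal O$ and smooth $\eta_1=\xi\psi_1$ and $\eta_2=\xi\psi_2$,*

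$$\langle Q\eta_1,\eta_2\rangle=\iint\frac{B(z,z')}{j(z,z')}\,\partial_n\psi_1(z)\,\partial_n\psi_2(z')\,d\mu(z)\,d\mu(z'),\tag{6}$$

*where $n$ is the normal to the shortest route from $z$ to $z'$.*

**Proof.** Let $\gamma|_{[s,s']}$ be the route of a pair in $\Sigma$, and replace $\xi$ by $\xi(1+\varepsilon\psi)$. The new route depends smoothly on $\varepsilon$. Its geodesic curvature in the old metric is $\partial_n\log(1+\varepsilon\psi)$. Its first-order normal displacement $u$ therefore solves

$$u''+\kappa u=\partial_n\psi,\qquad u(s)=u(s')=0.$$

Hence $u(\sigma)=-\int G(\sigma,\sigma')\,\partial_n\psi(\gamma(\sigma'))\,d\sigma'$, where $G$ is symmetric and

$$G(\sigma,\sigma')=\frac{j(s,\sigma)\,j(\sigma',s')}{j(s,s')}\qquad\text{for }\sigma\le\sigma'.$$

The $\varepsilon$-derivative of the least cost is the integral of $\psi$ along the new route, with respect to the old arclength. Since $\gamma$ is a geodesic, the second derivative at zero is

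$$\int u\,\partial_n\psi\,d\sigma=-2\iint_{\sigma<\sigma'}G(\sigma,\sigma')\,\partial_n\psi(\gamma(\sigma))\,\partial_n\psi(\gamma(\sigma'))\,d\sigma\,d\sigma'.$$

These derivatives are bounded uniformly on $\Sigma$ for small $\varepsilon$, so we may integrate them against $\frac12F\,d\mu\,d\mu$. Apply (2) with $\gamma(\sigma)$ as the marked point. The Jacobian $j(s,s')$ cancels the denominator of $G$, and for $\eta=\xi\psi$ we obtain

$$\langle Q\eta,\eta\rangle=\int_{\mathbb T}\int_{S^1}\int_0^\infty B(z,\theta,r)\,\partial_n\psi(z)\,\partial_n\psi(\gamma(r))\,dr\,d\theta\,d\mu(z).$$

Now substitute $dr\,d\theta=d\mu(z')/j$ and polarize. Interchanging $z$ and $z'$ reverses both normals, so the right side of (6) is symmetric, as required. □

Put $m=\partial_vt(\rho,\cdot,V(\rho,\xi))\ge0$ and $T=mQ$. For a multi-index $\beta$, let $T_\beta$ be obtained from $T$ by applying the commutator $[\partial_i,\cdot\,]$ a total of $\beta_i$ times, for $i=1,2$. Let $q(x,y)$ be the kernel of $Q$ off the diagonal.

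**Theorem 4 (Order and Symbol).** *For $\xi\in\mathcal O$, $Q$ is a pseudodifferential operator of order one, with principal symbol*

$$q_1(z,k)=\frac{2\pi|k|}{\xi(z)}\,B\big(z,k^\perp/|k|,0\big).\tag{7}$$

*For some $l_0$, the following estimates hold locally uniformly in $(\rho,\xi)$:*

(a) $|q|\le c|x-y|^{-3}$, $\ |\nabla q|\le c|x-y|^{-4}$, *and* $\|Qu\|_0\le c\|u\|_1$;

(b) $\|T_\beta u\|_0\le c_\beta(1+|\xi|_{|\beta|+l_0})\|u\|_1$ *for every* $\beta$;

(c) $\|(T_\beta-T_\beta^*)u\|_0\le c\|u\|_0$ *for* $|\beta|=1$.

**Proof.** By (6),

$$Q\eta=-\xi^{-1}\sum_{a,b}\partial_aP^{ab}\partial_b(\eta/\xi),\tag{8}$$

where $P^{ab}$ has kernel $\xi(z)^2\xi(z')^2(B/j)\,n^a(z)\,n^b(z')$.

Near the diagonal, write $z'=z+\lambda\omega$ with $\omega\in S^1$. Then $\exp_z^{-1}(z')/\lambda$ is smooth in $(z,\lambda,\omega)$ down to $\lambda=0$, where it equals $\omega$. Consequently $\theta$, $r/\lambda$, and $j/\lambda$ are smooth, with boundary values $\omega$, $\xi(z)$, and $\xi(z)$. The kernel of $P^{ab}$ is therefore the sum of a smooth kernel and $p^{ab}(z,\lambda,\omega)/\lambda$. Here $p^{ab}$ is smooth, is supported where $\lambda$ is small, and satisfies

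$$p^{ab}(z,0,\omega)=\xi(z)\,B(z,\omega,0)\,(\omega^\perp)^a(\omega^\perp)^b.$$

Both parts are built from tame operations. The exponential map need only be inverted on a fixed compact neighborhood, within $U_\xi$, of the diagonal and the support of $B$. Their $C^l$ norms are thus at most $c_l(1+|\xi|_{l+l_0})$.

Derivatives of order $i$ of $p^{ab}/\lambda$ with respect to $z'-z$ are $O(\lambda^{-1-i})$. Take the Fourier transform in this variable and differentiate it $i$ times in the frequency $k$. Split the integral smoothly at $\lambda=1/|k|$, and integrate by parts $i+2$ times in the outer part. Each part is $O(|k|^{-1-i})$. The same argument applies to derivatives in $z$. So $P^{ab}$ has order $-1$, and its symbol seminorms are bounded by norms of the two kernel parts.

Subtracting the boundary value of $p^{ab}$ gains a power of $\lambda$, and hence one order. That boundary value is even in $\omega$, and the Fourier transform of $p^{ab}(z,0,\omega)/\lambda$ is $2\pi p^{ab}(z,0,k^\perp/|k|)/|k|$. Substitution in (8) gives (7) and (a).

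Commuting with $\partial_i$ differentiates the coefficients and the kernels under a simultaneous translation of $z$ and $z'$. This preserves their form, so (b) follows from the product rule and interpolation, after enlarging $l_0$. Finally, $Q_i=[\partial_i,Q]$ is symmetric. For $\beta=e_i$ we therefore have

$$T_\beta-T_\beta^*=[\partial_im,Q]+[m,Q_i],$$

which has order zero. □

The symbol (7) is positive exactly when some route with positive demand density passes through $z$ perpendicularly to $k$. Thus $Q$ is elliptic wherever traffic passes along every line. In general $V$ loses a derivative, which is why we need Theorem 1 to solve (4).

## 3. The Linearized Equilibrium Problem

Linearizing (4) in $\xi$ gives the operator $L=I+mQ$. Both $m$ and $q_1$ may vanish, so ellipticity is not available. We use positivity instead, following the commutator and regularization method of Kohn and Nirenberg (1965).

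**Theorem 5 (Tame Solvability).** *For $\xi\in\mathcal O$, $L$ is bijective on $C^\infty(\mathbb T)$. The map $(\rho,\xi,\varphi)\mapsto L^{-1}\varphi$ is continuous, and locally, for some $l_1$ and all $l\ge0$,*

$$\|L^{-1}\varphi\|_l\le c_l\big(\|\varphi\|_{l+1}+|\xi|_{l+l_1}\|\varphi\|_1\big).\tag{9}$$

**Proof.** *Step 1: an estimate in $L^2$.* Suppose that $Lu=\varphi$ with $u,\varphi\in H^1$. Pairing with $Qu$ gives

$$\langle Qu,u\rangle+\|\sqrt m\,Qu\|_0^2=\langle\varphi,Qu\rangle\le\tfrac12\langle Q\varphi,\varphi\rangle+\tfrac12\langle Qu,u\rangle.$$

Since $u=\varphi-mQu$, it follows that

$$\|u\|_0\le c\|Lu\|_1.\tag{10}$$

*Step 2: coercivity up to lower-order terms.* We claim that smooth functions $u$ satisfy

$$\langle Lu,u\rangle\ge\tfrac12\|u\|_0^2-c\|u\|_{-1}^2.\tag{11}$$

Let $\zeta=\sqrt{m+\varepsilon}$ with $0<\varepsilon\le1$. Because $m\ge0$, Taylor's formula gives Glaeser's inequality $|\nabla m|^2\le2m\sup\|\nabla^2m\|$. Hence $\zeta$ is Lipschitz uniformly in $\varepsilon$. We have

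$$\langle\zeta^2Qu,u\rangle=\langle Q\zeta u,\zeta u\rangle+\tfrac12\langle[\zeta,[\zeta,Q]]u,u\rangle,$$

and the first term on the right is nonnegative.

The double commutator has order $-1$. Its kernel is $(\zeta(x)-\zeta(y))^2q(x,y)$, which is bounded in absolute value by $c/|x-y|$. Split this kernel smoothly at distance $\delta$. The near part has norm at most $c\delta$ on $L^2$. The far part is Lipschitz, so it maps $L^2$ to $H^1$ and contributes at most $c_\delta\|u\|_0\|u\|_{-1}$. These bounds are independent of $\varepsilon$. Fixing a small $\delta$ and letting $\varepsilon\to0$ proves (11).

*Step 3: higher derivatives.* Let $L_\varepsilon=L-\varepsilon\Delta$ with $\varepsilon\ge0$. It also satisfies (11). For $|\alpha|=l\ge1$,

$$L_\varepsilon\partial^\alpha u=\partial^\alpha L_\varepsilon u-\sum_{0<\beta\le\alpha}\binom\alpha\beta T_\beta\partial^{\alpha-\beta}u.$$

Pair this identity with $\partial^\alpha u$. Theorem 4(b) controls the terms with $|\beta|\ge2$. For $\beta=e_i$, put $w=\partial^{\alpha-\beta}u$. Integration by parts gives

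$$2\langle T_\beta w,\partial_iw\rangle=-\langle T_{2\beta}w,w\rangle+\langle\partial_iw,(T_\beta-T_\beta^*)w\rangle.$$

By Theorem 4(b,c), the right side has absolute value at most $c\|u\|_l\|u\|_{l-1}$. Summing over $\alpha$ and using (11), we obtain, with $l_1=l_0+1$ and uniformly in $\varepsilon$,

$$\|u\|_l\le c_l\Big(\|L_\varepsilon u\|_l+\sum_{i=1}^l(1+|\xi|_{i+l_1})\|u\|_{l-i}\Big).\tag{12}$$

On a neighborhood where $|\xi|_{l_1}$ is bounded, interpolation gives

$$\begin{aligned}|\xi|_{i+l_1}\|\varphi\|_{l-i+1}&\le c_l\big(\|\varphi\|_{l+1}+|\xi|_{l+l_1}\|\varphi\|_1\big),\\|\xi|_{i+l_1}|\xi|_{l-i+l_1}&\le c_l|\xi|_{l+l_1}.\end{aligned}$$

Induction on $l$ in (12), starting from (10), proves the bound (9) for every smooth solution of $Lu=\varphi$.

*Step 4: existence.* Fix $(\rho,\xi)$. By (12), $\|u\|_l\le c_l(\|L_\varepsilon u\|_l+\|u\|_0)$. We claim that also $\|u\|_0\le c\|L_\varepsilon u\|_2$ for all small $\varepsilon$.

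Otherwise there are $\varepsilon_i\to0$ and smooth $u_i$ with $\|u_i\|_0=1$ and $\|L_{\varepsilon_i}u_i\|_2\to0$. They are bounded in $H^2$. A subsequence converges in $H^1$ to a nonzero solution of $Lu=0$, contradicting (10).

For small $\varepsilon>0$, the operator $L_\varepsilon:H^2\to L^2$ is elliptic, injective, and a compact perturbation of $I-\varepsilon\Delta$. It is therefore bijective on smooth functions. The functions $L_\varepsilon^{-1}\varphi$ are bounded in every $H^l$, so a subsequence converges to a smooth solution of $Lu=\varphi$.

Continuity follows from (9) and the identity

$$\tilde L^{-1}\tilde\varphi-L^{-1}\varphi=\tilde L^{-1}\big[\tilde\varphi-\varphi+(L-\tilde L)L^{-1}\varphi\big].\qquad\square$$

## 4. Sensitivity Analysis of Continuum Traffic Equilibria

### 4.1. Sensitivity Analysis

**Theorem 6 (Sensitivity Analysis of Regular Equilibria).** *Assume (A1) and (A2), and let $v^*$ be a regular equilibrium at $\rho^*$, with cost field $\xi^*$. For each $\rho$ near $\rho^*$, problem (1) has exactly one solution. This solution is regular and is jointly smooth in $(\rho,x)$. The derivatives $v'$ and $\xi'$ of the intensity and cost in a direction $\rho'$ form the unique smooth solution of*

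$$\xi'=mv'+\nabla_\rho t\,\rho',\qquad v'=-Q\xi'+\nabla_\rho V\rho'.\tag{13}$$

*All coefficients are evaluated at the reference equilibrium, and $\nabla_\rho V\rho'$ is given by (3) with $f$ replaced by $\nabla_\rho f\,\rho'$.*

**Proof.** By Lemma 2, the map

$$\mathcal P(\rho,\xi)=\big(\rho,\ \xi-t(\rho,\cdot,V(\rho,\xi))\big)$$

is smooth tame near $(\rho^*,\xi^*)$, where its value is $(\rho^*,0)$. Its derivative is block triangular, with diagonal blocks $I$ and $L$. Since $V\ge0$ throughout the neighborhood, Theorem 5 applies at every point of it. With Sobolev's embedding, this verifies the hypotheses of Theorem 1.

Thus $\mathcal P^{-1}(\rho,0)$ gives a smooth family of solutions of (4) in $\mathcal O$. By Lemma 2, the corresponding intensities are regular and are the only solutions of (1). Differentiation gives (13), whose solution is unique because $L$ is injective. □

In particular, equilibria are smooth along every smooth perturbation, sufficiently small, of the three families in §2.

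A smooth toll $\tau(x)$ per unit length corresponds to the cost $t+\rho\tau$. By (13), the **toll derivative** is the operator

$$J:\tau\mapsto v',\qquad J=-Q(I+mQ)^{-1}.\tag{14}$$

Under a stronger assumption on the cost, discontinuous tolls are covered as well.

**Corollary 7 (Area Tolls).** *In Theorem 6, fix $\rho=\rho^*$ and suppose that $\partial_vt$ lies between two positive constants for $v\ge0$. Let $S(\tau)$ be the equilibrium under the toll $\tau\in L^2$. Then $J$ extends continuously to $L^2$, and it is the Hadamard derivative of $S:L^2\to L^2$ at zero. If $\tau$ is bounded, then $J\tau+\tau/m$ is continuous on the open set*

$$W=\{z\mid B(z,\theta,0)>0\text{ for all }\theta\}.$$

**Proof.** The cost operator is Lipschitz and strongly monotone on $C(\rho^*)$. So $S$ is single-valued and Lipschitz (Lions and Stampacchia 1967). By Theorem 6, its derivative along a smooth $\tau$ is $J\tau$. Smooth functions are dense in $L^2$, and the first assertion follows from the Lipschitz bound.

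By approximation, $\xi'=\tau+mJ\tau$ solves $L\xi'=\tau$ as a distribution. On $W$, the operator $L$ is elliptic of order one. Hence $\xi'$ has first derivatives in $L^p_{\rm loc}(W)$ for all finite $p$, and $\xi'/m$ is continuous there. □

To first order, then, the intensity at a zone boundary in $W$ drops by exactly the amount that cancels the toll.

We compare these results with earlier work. Sensitivity formulas for finite networks are due to Tobin and Friesz (1988), Qiu and Magnanti (1989), Patriksson and Rockafellar (2003), and Patriksson (2004). For a perturbation of costs, the second equation of (13) there reads $-\xi'\in N_K(v')$, where $K$ is the critical cone. Mignot (1976) and Haraux (1977) obtained formulas of this kind for polyhedric sets in Hilbert space. That curvature terms arise for other sets is well known (Bonnans and Shapiro 2000). Theorems 3 and 4 identify the term for traffic.

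In the continuum, regularity has mainly been studied when only the two marginals of $f$ are prescribed. That problem reduces to the flow problem of Beckmann (1952) and to a local elliptic equation; see Brasco et al. (2010), and Gottschalk and Riedlinger (2026) for parameter dependence in Beckmann's problem. The reduction is not available when the OD density is prescribed. For that case, the description through the concave function $\Pi$ appears in Benmansour et al. (2009), but we know of no earlier theorem giving smoothness or differentiability of the equilibrium. The kernel analysis in Theorem 4 parallels that of the geodesic X-ray transform (Stefanov and Uhlmann 2004).

### 4.2. Recovery of the OD Demand

Consider first a finite network with fixed demands. Under strict complementarity, the critical cone is the span of the differences between shortest routes of the same OD pair. Two positive OD matrices that have strictly complementary equilibria with the same link flows therefore have the same toll derivative. We show that in the continuum the toll derivative determines the demand.

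Fix $\xi=\xi^*$, and let $U'$ be $U_\xi$ without its diagonal. For $(x,y)\in U'$, put $r=\operatorname{dist}_\xi(x,y)$. Let $(e,n)$ and $(e',n')$ be the unit tangent and normal of the route at $x$ and at $y$. Define four vector fields on $U'$: the fields $X$ and $X_\perp$ move $x$ along $e$ and $n$, while $Y$ and $Y_\perp$ move $y$ along $e'$ and $n'$. Put

$$Z=\tfrac12(Y-X),\qquad E=\tfrac j2(X_\perp Y_\perp+Y_\perp X_\perp),\qquad d\nu=\frac{d\mu(x)\,d\mu(y)}j.$$

We have $Zr=1$ and $X_\perp r=Y_\perp r=0$. The fields $X_\perp$ and $Y_\perp$ are rotated gradients, so they preserve $d\mu\,d\mu$. In polar coordinates about $x$,

$$Y=\partial_r,\qquad Y_\perp=j^{-1}\partial_\theta,\qquad d\nu=dr\,d\theta\,d\mu(x).$$

Together with the corresponding formulas about $y$, this shows that $X$ and $Y$ preserve $\nu$, and that

$$[X,X_\perp]=-\frac{Xj}jX_\perp,\qquad[Y,Y_\perp]=-\frac{Yj}jY_\perp.\tag{15}$$

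Moving $x$ along $n$ produces the normal Jacobi field $j(\sigma,r)/j(0,r)$, whose derivative at $\sigma=r$ is $-1/j$. With the corresponding statement for $y$, this gives

$$X_\perp e'=-\frac{n'}j,\qquad X_\perp n'=\frac{e'}j,\qquad Y_\perp e=\frac nj,\qquad Y_\perp n=-\frac ej.\tag{16}$$

Since $Yn=0$ and $Xn'=0$, it follows that

$$[Y,X_\perp]=Y_\perp/j,\qquad[X,Y_\perp]=-X_\perp/j.\tag{17}$$

**Lemma 8 (Weighted Energy Estimate).** *There is a constant $c$, depending only on $\xi$, such that every $\Phi\in C_c^\infty(U')$ satisfies*

$$\int r^4\Phi^2\,d\nu\le c\int r^5(Z\Phi+E\Phi)^2\,d\nu.\tag{18}$$

**Proof.** For $\Psi\in C_c^\infty(U')$, write $\Psi_1=X_\perp\Psi$ and $\Psi_2=Y_\perp\Psi$. By (15) and (17),

$$\begin{aligned}jX_\perp Z\Psi&=jZ\Psi_1-\tfrac12(Xj)\Psi_1-\tfrac12\Psi_2,\\jY_\perp Z\Psi&=jZ\Psi_2+\tfrac12(Yj)\Psi_2-\tfrac12\Psi_1.\end{aligned}$$

Multiplying by $\Psi_2$ and $\Psi_1$, respectively, and adding gives

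$$j(\Psi_2X_\perp Z\Psi+\Psi_1Y_\perp Z\Psi)=Z(j\Psi_1\Psi_2)-\tfrac12(\Psi_1^2+\Psi_2^2).$$

For any smooth weight $w=w(r)$, integration by parts now yields

$$2\int w\,Z\Psi\,E\Psi\,d\nu=\int\Big[w'j\,\Psi_1\Psi_2+\frac w2(\Psi_1^2+\Psi_2^2)\Big]d\nu.\tag{19}$$

The curvature and the diameter are bounded, so $j\le r(1+ar)$ on $U'$ for some $a>0$. Choose $w=r/(1+ar)$. Then $0\le w'j\le w$, and (19) is nonnegative.

Let $b=b(r)>0$ solve $wb'/b=2+r$. On the bounded range of $r$, the function $b$ is comparable to $r^2$, and $w$ is comparable to $r$. Take $\Psi=b\Phi$. Since $E$ commutes with functions of $r$,

$$b(Z\Phi+E\Phi)=Z\Psi+\big(E\Psi-(b'/b)\Psi\big).$$

Square this identity, retain the cross term, and use (19):

$$\int wb^2(Z\Phi+E\Phi)^2\,d\nu\ \ge\ -\int(2+r)\,Z(\Psi^2)\,d\nu=\int b^2\Phi^2\,d\nu.\qquad\square$$

**Theorem 9 (Recovery of the Disaggregated Solution).** *Fix a cost function satisfying (A1). Let $f_1$ and $f_2$ be smooth nonnegative demands having the same regular equilibrium $v^*$, with toll derivatives $J_1$ and $J_2$. Put $\bar f_i(x,y)=f_i(x,y)+f_i(y,x)$.*

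(a) *$J_1=J_2$ if and only if $\bar f_1=\bar f_2$. In that case, the equilibrium route flows agree up to orientation and parameterization of the routes.*

(b) *Let $q_i$ be the off-diagonal kernel of $-J_i(I+mJ_i)^{-1}$. For each $\chi\in C_c^\infty(U')$, there is a constant $c$, depending only on $\xi^*$ and $\chi$, such that*

$$\|\chi(\bar f_1-\bar f_2)\|_{H^{-4}(\mathbb T\times\mathbb T)}\le c\,\big\||x-y|^3(q_1-q_2)\big\|_{L^2(\mathbb T\times\mathbb T)}.$$

**Proof.** The two equilibria have the same $\xi$ and $m$. By (14), $I+mJ_i=(I+mQ_i)^{-1}$, so $q_i$ is the kernel of $Q_i$. Formulas (5) and (6) are linear in the demand. Let $F$, $B$, and $q$ now refer to $f_1-f_2$, and put $\Phi=B/j$.

Take $u(x,y)=\psi_1(x)\psi_2(y)$, where $\psi_1$ and $\psi_2$ have disjoint supports. By (16),

$$\partial_n\psi_1(x)\,\partial_n\psi_2(y)=X_\perp Y_\perp u-\frac{Yu}j=Y_\perp X_\perp u+\frac{Xu}j.$$

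Insert the average of these two expressions in (6) and integrate by parts. This gives

$$Z\Phi+E\Phi=\frac{j\,q(x,y)}{\xi(x)\xi(y)}\qquad\text{on }U'.\tag{20}$$

The function $\Phi$ vanishes outside a compact subset of $U_\xi$, and $\Phi=O(1/r)$ near the diagonal. Multiply it by a cutoff in $r/\delta$ that vanishes for $r\le\delta$ and equals one for $r\ge2\delta$, and apply (18). The cutoff commutes with $E$. Its commutator with $Z$ produces a term $O(\delta^{-2})$ on a set of $\nu$-measure $O(\delta)$, whose weighted squared norm is $O(\delta^2)$. Letting $\delta\to0$ shows that (18) holds for $\Phi$. Using (20) and $j\le cr$, we conclude that

$$\iint r\,B^2\,dx\,dy\le c\iint r^6q^2\,dx\,dy.\tag{21}$$

Along a shortest route, (5) reads

$$B(\gamma(\sigma),\gamma(\sigma'))=\int_{s<\sigma}\int_{s'>\sigma'}F_\gamma(s,s')\,j(s,\sigma)\,j(\sigma',s')\,ds'\,ds.$$

Each integration is inverted by the Jacobi operator in the corresponding variable. Hence

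$$F=\big(X^2+\kappa(x)\big)\big(Y^2+\kappa(y)\big)B\qquad\text{on }U'.\tag{22}$$

This differential operator has order four, so (21) and (22) prove (b).

If $J_1=J_2$, then (b) gives $\bar f_1=\bar f_2$ on $U'$. Equality on the diagonal follows by continuity, and both functions vanish outside $U_\xi$. Almost every trip uses its unique shortest route, which proves the assertion on route flows. Conversely, (5), (6), and (14) involve the demand only through $\bar f$. □

No sign or smallness condition on the curvature is needed. Identity (19) is in the spirit of the energy identities of Mukhometov (1977) and Pestov and Sharafutdinov (1988), although it lives on pairs of points and concerns a different operator. The use of weights follows the convexity method for backward uniqueness (Agmon and Nirenberg 1963). On networks, Vardi (1996) showed that covariances of link counts can identify Poisson OD rates. In Theorem 9 the demand is deterministic, and the additional information comes from route choice.

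### 4.3. An Illustrative Example

Let $t=t(v)$, and let $f(x,y)=\phi(|x-y|)$ be smooth and nonzero, with support at distances below half the period. By (3), the equilibrium is

$$v^*=2\pi\int_0^\infty\phi(\ell)\,\ell^2\,d\ell,\qquad\xi^*=t(v^*).$$

The intensity thus reveals only one moment of $\phi$. With $\lambda=|x-y|$, formulas (5) and (20) give

$$B(\lambda)=\frac13\int_\lambda^\infty\phi(\ell)(\ell-\lambda)^3\,d\ell$$

and $q=-g(\lambda)$, where

$$g(\lambda)=\frac{B-\lambda B'}{\xi^*\lambda^3}=\frac1{3\xi^*\lambda^3}\int_\lambda^\infty\phi(\ell)(\ell-\lambda)^2(\ell+2\lambda)\,d\ell\ \ge0.$$

It follows that

$$Q\eta(x)=\text{p.v.}\int g(|x-y|)\big(\eta(x)-\eta(y)\big)\,dy.$$

Indeed, the two sides differ by a symmetric constant-coefficient differential operator of order at most one that annihilates constants, and such an operator is zero.

The equation $\xi'+mQ\xi'=\tau$ therefore obeys a maximum principle. If $m>0$ and $\tau\ge0$, then $\xi'\ge0$, and $v'=\xi'/m\ge0$ at every untolled point. Also $\int v'\,dx=0$. To first order, the toll displaces traffic, and no untolled location is relieved.

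Let $\bar\ell=\int\phi\,\ell^3d\ell\big/\int\phi\,\ell^2d\ell$ be the distance-weighted mean trip length. By (7), the principal part of $mQ$ is

$$\Lambda\sqrt{-\Delta},\qquad\Lambda=\frac{v^*t'(v^*)}{t(v^*)}\cdot\frac{\bar\ell}3.$$

The length scale of the response is one third of this trip length, multiplied by the elasticity of the cost. For the BPR function at capacity and $\bar\ell=10$ km, it is about $1.7$ km.

Finally, the recovery in Theorem 9 is explicit here:

$$\phi(\lambda)=\frac{\xi^*}2\,\frac{d^4}{d\lambda^4}\Big(\lambda\int_\lambda^\infty u\,g(u)\,du\Big).$$

## 5. Final Remarks

All results above concern regular equilibria. We have not shown that arbitrary smooth data produce a smooth equilibrium. When the demand meets the cut locus, travellers can switch between distant routes, and we expect an additional term in $Q$. That case, elastic demands, and routes constrained by a boundary are not treated here.

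Theorem 9 uses the response at every location to every smooth toll, and recovery from partial observations remains open. It would also be useful to know in what averaged sense the critical cones of fine networks approximate a curvature operator, under limits such as those of Baillon and Carlier (2012).
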